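# Exact Sparsity Laws for von Neumann Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent regret bounds for dueling bandits are governed by the sparsity $s$ of the von Neumann winner, the number of actions on which it puts positive weight. In experiments $s$ is small, yet for a preference matrix of pure noise it is about half the number $K$ of actions. We ask how large $s$ is when preferences have both structure and noise. Our main result is an exact identity for the winner of an arbitrary preference matrix perturbed by independent Gaussian noise on each pair. This winner is distributed as the solution of a regularized problem with only one noise variable per action, conditioned on having odd support. We deduce a sparsity bound for transitive preferences, and we prove four sharp laws. At noise level $\sigma$, the sparsity is asymptotic to $c(\sigma K)^{2/3}$ for uniform utilities, with $c\approx1.012$, to $2\sigma^2\ln K$ for Gaussian utilities, and to $(\sigma\ln K/2\gamma)^2$ for a ranking with constant margin $\gamma$. For exponential utilities, $(s-1)/2$ converges to a Poisson variable.

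**Keywords:** dueling bandits, random games, sparsity.

## 1. Introduction

Systems that rank or recommend often learn from comparisons: a user sees two options and picks one. The dueling bandit problem (Yue et al., 2012) models this feedback. Since aggregate preferences may contain cycles, there need not be a Condorcet winner, an action that beats all the others. Dudík et al. (2015) therefore proposed the *von Neumann winner*, a distribution over actions that no action beats on average.

With $K$ actions and $T$ rounds, the general regret bound for this benchmark is $\tilde O(\sqrt{KT})$. Balsubramani et al. (2016) showed that if the winner is unique and supported on $s$ actions, their algorithm SPAR2 has regret $\tilde O(\sqrt{sT})$ plus an instance-dependent constant. Ito et al. (2025) proved bounds of this type for general zero-sum games.

These results matter when $s\ll K$, and the evidence offered for that is empirical. In the ranking data of Dudík et al. (2015), the winner nearly always uses one or three actions. The theory of random games points the other way. For a matrix of pure noise, the support is a uniformly random set of odd size (Fisher and Reeves, 1995; Brandl, 2017), so $s\approx K/2$. Realistic preferences lie between a perfect ranking, where $s=1$, and pure noise. How sparse is the winner there?

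In this paper we answer the question for Gaussian noise. We first determine the law of the winner exactly, for every $K$ and every underlying matrix. We then show that, under the transitivity assumptions of Yue et al. (2012), $s$ exceeds a suitable count of near-best actions by at most a logarithmic factor, and that this factor can be necessary. Finally, we find the precise asymptotics of $s$ in four basic models. They range from a power of $K$ to a bounded random variable, according to how crowded the top of the ranking is.

The exact law makes no use of transitivity, and so it applies to a Gaussian perturbation of any symmetric zero-sum game.

## 2. Noisy Preference Matrices and Their Winners

A preference matrix is a skew-symmetric $K\times K$ matrix $P$, where $P_{ij}$ is the expected advantage of action $i$ over action $j$. A probability vector $w$ is a *von Neumann winner* if $Pw\le0$ coordinatewise. Multiplying $P$ by a positive number does not change its winners. We therefore allow arbitrary real entries, which can be rescaled into $[-1,1]$ to obtain a bandit instance.

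We study
$$P=M+\sigma G,\tag{1}$$
where $M$ is skew-symmetric, $\sigma>0$, and $G$ is a *standard skew Gaussian matrix*: it is skew-symmetric, with independent $N(0,1)$ entries above the diagonal. The noise is drawn once and is part of the instance. It represents effects peculiar to each pair. If $M$ is random, it is independent of $G$. Almost surely $P$ has a unique winner $w$ (Lemma 4), and $s$ denotes the size of its support.

We call $M$ *transitive* if
$$\max\{M_{ij},M_{jk}\}\le M_{ik}\le M_{ij}+M_{jk}\qquad\text{for all }i\le j\le k.\tag{2}$$
These are the strong stochastic transitivity and stochastic triangle inequality of Yue et al. (2012). They hold in the Bradley–Terry and Thurstone models with arbitrary utilities, once the actions are listed from best to worst. When $M_{ij}=u_i-u_j$, equation (1) is Scheffé's (1952) decomposition into utilities and interactions.

## 3. The Reduction

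Draw $z\sim N(0,I_K)$. The *reduced problem* asks for a Euclidean unit vector $x$ and a number $\xi>0$ such that
$$\xi x=(Mx/\sigma+z)_+,\tag{3}$$
where the positive part is taken coordinatewise. It has at most one solution (Lemma 5). The *slack* of a solution is $\ell=\xi x-Mx/\sigma-z$, which is nonnegative and vanishes on the support of $x$.

In (3), each action receives its own random bonus $z_i$ and pays a penalty $\xi x_i$ proportional to its weight. Our main theorem says that these $K$ bonuses reproduce the effect of all $K(K-1)/2$ noise variables.

**Theorem 1** *Fix any skew-symmetric $M$ and any $\sigma>0$. Let $\mathcal O$ be the event that (3) has a solution whose support has odd size. Then $\Pr(\mathcal O)=1/2$, and the law of $(x,\ell)$ given $\mathcal O$ is exactly the law of*
$$\left(\frac{w}{\|w\|_2},\ \frac{-Pw}{\sigma\|w\|_2}\right).$$

For $M=0$ the solution is $x=z_+/\|z_+\|_2$, and we recover the uniform distribution on odd supports. In general, for any set $\mathcal B$ of integers,
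$$\Pr(s\in\mathcal B)\le2\Pr\big(\text{(3) has a solution with }|\operatorname{supp}x|\in\mathcal B\big).\tag{4}$$
This leads to a bound that holds instance by instance.

**Theorem 2** *Let $M$ be transitive and $\delta\in(0,1)$. Suppose that for some ranks $r<R$,*
$$M_{rR}\ge\sigma\sqrt{8\ln(8K/\delta)/r}.$$
*Then with probability at least $1-\delta$ we have $s\le CR\ln(8K/\delta)$, where $C$ is an absolute constant.*

In specific models we obtain the leading constant as well. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $\beta_0\approx0.639$ be the unique root in $(0,1)$ of $(1-\beta^2)\varphi(\beta)=\beta^3\Phi(\beta)$, and put
$$c=\big[2\beta_0(\varphi(\beta_0)+\beta_0\Phi(\beta_0))\big]^{2/3}\approx1.012.$$

**Theorem 3** *Fix $\sigma>0$ and let $K\to\infty$. In (a)–(c), let $M_{ij}=u_i-u_j$ with independent, identically distributed utilities.*

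- *(a) If $u_i$ is uniform on $[0,1]$, then $s/(\sigma K)^{2/3}\to c$ in probability.*
- *(b) If $u_i$ is standard normal, then $s/\ln K\to2\sigma^2$ in probability.*
- *(c) If $u_i$ is exponential with mean one, then $(s-1)/2$ converges in law to a Poisson variable with mean $\sigma^2/2$.*
- *(d) If $M_{ij}=\gamma$ for all $i<j$, with $\gamma>0$ fixed, then $s/\ln^2K\to\sigma^2/(4\gamma^2)$ in probability.*

The factor $\sqrt s$ in the regret bound of SPAR2 is thus of order $K^{1/3}$, $\sqrt{\ln K}$, $1$ and $\ln K$ in the four models, compared with $\sqrt K$ for pure noise. In (a), (b) and (d) this saving occurs even though the probability of a Condorcet winner tends to zero.

Part (d) also shows that the logarithmic factor in the conclusion of Theorem 2 is needed. There the hypothesis holds with $R=O(\ln K)$, while $s$ is of order $\ln^2K$.

## 4. Our Techniques

This section describes the ideas informally. The proofs are in §5.

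### 4.1. A First Attempt

When $M=0$, changing the sign of a row and the corresponding column preserves the law of $P$. This symmetry is what makes all odd supports equally likely, and a nonzero $M$ destroys it.

One might instead note that for a *fixed* unit vector $x$, the vector $Gx$ has the same law as $z-\langle z,x\rangle x$. Substituting this into the conditions for a winner gives (3), with $\xi=\langle z,x\rangle$. The substitution is unjustified, because the winner depends on $G$.

### 4.2. Making the Substitution Exact

We compute the densities of both solutions. Each is the same Gaussian factor times an expected Jacobian. For the winner, the Jacobian is the determinant of a skew-symmetric matrix, which is the square of a Pfaffian. The absolute value in the change of variables therefore disappears, and the expectation can be evaluated. It is unchanged when the noise matrix is replaced by a Gaussian multiple of the identity, which is the Jacobian of the reduced problem.

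The reduced problem is much easier to analyze. For utility models it amounts to two scalar equations. For constant margins it is a one-dimensional recursion resembling a running maximum. For general transitive matrices we bound $\xi$ directly and show that a large support would force $\xi$ to be large. The Poisson limit comes from a separate Pfaffian computation.

### 4.3. Related Work

The closest result is that of Brandl (2017), who extended the theorem of Fisher and Reeves (1995) on random tournaments to nondegenerate distributions with the sign symmetry above. It allows more general noise than ours, but it requires that symmetry. For recent work on random matrix games, see Cosson and Massoulié (2026) and Zhou (2026).

Replacing a Gaussian matrix by Gaussian vectors is the idea behind the comparison theorem of Gordon (1988) and its convex form (Thrampoulidis et al., 2015). Those are inequalities for optimal values, for matrices with independent entries. Theorem 1 is an equality in law for the solution itself.

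Equations like (3) arise from mean-field reasoning in theoretical ecology, where random antisymmetric interactions have been studied with and without fitness differences (Chawanya and Tokita, 2002; Pearce et al., 2020). Gueddari et al. (2024) justify such equations asymptotically for self-regulated systems in which a positive fraction of species survives. Our identity holds at finite $K$, so it remains usable when the support is only logarithmic in $K$.

Our density computation is of Kac–Rice type, and Lemma 8 is a variant of the expected-determinant identity of Godsil and Gutman (1981). To our knowledge, Theorems 1–3 have not been proved before.

## 5. Analysis

### 5.1. Notation

The norm $\|\cdot\|$ is Euclidean, $\zeta$ is a standard normal variable, and "whp" means with probability tending to one as $K\to\infty$. For $S\subseteq[K]$, $A_S$ is the principal submatrix of $A$ indexed by $S$. An empty determinant equals one.

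Let $\Sigma_S$ be the set of nonnegative unit vectors with support $S$. It carries surface measure, which is a unit point mass if $|S|=1$. For $x\in\Sigma_S$, let the columns of $O$ be an orthonormal basis of the orthogonal complement of $x$ in $\mathbb R^S$, and put
$$M_x=O^\top M_SO.$$
This matrix is skew-symmetric of order $|S|-1$. Nothing below depends on the choice of $O$.

Dividing $M$ by $\sigma$, we assume $\sigma=1$ wherever $\sigma$ is not displayed.

### 5.2. Facts about the Two Problems

The first lemma is standard.

**Lemma 4** *Almost surely, $P$ has a unique winner, and its support has odd size.*

**Proof** Almost surely every principal submatrix of even order is nonsingular. Let $w$ be a winner, with support $S$. Since $Pw\le0$ and $w^\top Pw=0$, we have $P_Sw_S=0$. Hence $|S|$ is odd and $P_S$ has a one-dimensional kernel. Moreover $(Pw)_k<0$ for $k\notin S$, since otherwise $P_{S\cup\{k\}}$ would be singular.

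Any other winner $w'$ has $w'^\top Pw\ge0$, so its support lies in $S$. By symmetry the supports agree, and so $w'=w$. ∎

**Lemma 5** *Problem (3) has at most one solution, and a solution satisfies*
$$\xi=\|(Mx+z)_+\|=\langle z,x\rangle.\tag{5}$$

**Proof** Take norms in (3), and take the inner product of $Mx+z=\xi x-\ell$ with $x$. This gives (5).

If $(x',\xi')$ is another solution, then $\langle Mx+z,x-x'\rangle\ge\xi(1-\langle x,x'\rangle)$. Adding the symmetric inequality yields
$$0=\langle M(x-x'),x-x'\rangle\ge(\xi+\xi')(1-\langle x,x'\rangle).$$
Thus $x=x'$ and $\xi=\xi'$. ∎

### 5.3. The Law of the von Neumann Winner

For $x\in\Sigma_S$ and $\ell\ge0$ vanishing on $S$, define
$$g(x,\ell)=(2\pi)^{-(K-1)/2}\exp\big(-\|Mx+\ell\|^2/2\big).$$
Densities in $\ell$ refer to Lebesgue measure on its coordinates outside $S$.

**Lemma 6** *Restricted to the event that (3) has a solution with support $S$, the triple $(x,\ell,\xi)$ has density*
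$$g(x,\ell)\,\varphi(\xi)\det(\xi I-M_x),\qquad\xi>0.$$

**Proof** The event is the image of the map $(x,\ell,\xi)\mapsto z=\xi x-Mx-\ell$, which is injective by Lemma 5. The coordinates $z_S$ do not depend on $\ell$, and the derivative of the other coordinates in $\ell$ is $-I$.

The derivative of $z_S$ sends $(v,t)$, with $v\perp x$, to $(\xi I-M_S)v+tx$. In the basis $(O,x)$ it is block triangular, with determinant $\det(\xi I-M_x)$. This is positive because $M_x$ is skew-symmetric.

Finally, $x$ is orthogonal to $Mx+\ell$, so $\|z\|^2=\xi^2+\|Mx+\ell\|^2$. The claim follows by a change of variables. ∎

**Lemma 7** *Let $|S|$ be odd. Restricted to the event that $w$ has support $S$, the pair $x=w/\|w\|$, $\ell=-Px$ has density*
$$g(x,\ell)\,\mathbb E\det(M_x+G'),$$
*where $G'$ is a standard skew Gaussian matrix of order $d=|S|-1$.*

**Proof** Suppose first that $d\ge2$, and write
$$P_S=\begin{pmatrix}A&a\\-a^\top&0\end{pmatrix}.$$
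Almost surely $\det A>0$. Substitute $a=-Av$, so that $da=\det A\,dv$. The kernel of $P_S$ is spanned by the unit vector $x=h\cdot(v,1)$, where $h=(1+\|v\|^2)^{-1/2}$. Central projection onto the hemisphere gives $dv=h^{-d-1}dx$.

For fixed $x$, the skew-symmetric matrices annihilating $x$ are the matrices $OBO^\top$ with $B$ skew-symmetric of order $d$. Thus $A=UBU^\top$, where $U$ consists of the first $d$ rows of $O$. Since $(O,x)$ is orthogonal, $|\det U|=h$. The map $B\mapsto UBU^\top$ is the exterior square of $U$, whose determinant is $(\det U)^{d-1}$. Lebesgue measure therefore transforms as
$$dA\,da=(h^2\det B)(h^{d-1}dB)(h^{-d-1}dx)=\det B\;dB\,dx.$$

The density of $P_S$ is $(2\pi)^{-d(d+1)/4}\exp(-\|P_S-M_S\|_F^2/4)$, and
$$\|P_S-M_S\|_F^2=\|B-M_x\|_F^2+2\|M_Sx\|^2.$$
Integrating over $B$ shows that $x$ has density
$$(2\pi)^{-d/2}e^{-\|M_Sx\|^2/2}\,\mathbb E\det(M_x+G')$$
on the hemisphere. This formula holds trivially for $d=0$.

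Extend $x$ by zeros outside $S$. Given $P_S$, the variables $(Px)_k$ for $k\notin S$ are independent, with laws $N((Mx)_k,1)$. The winner has support $S$ exactly when $x\in\Sigma_S$ and these variables are nonpositive. Multiplying by their densities at $-\ell_k$ proves the lemma. ∎

It remains to compare the two determinants.

**Lemma 8** *If $A$ is skew-symmetric of even order $d$, then $\mathbb E\det(A+G')=\mathbb E\det(\zeta I-A)$.*

**Proof** Expand the Pfaffian in the entries of $G'$:
$$\operatorname{Pf}(A+G')=\sum_\pi\pm\operatorname{Pf}(A_{J(\pi)})\prod_{\{i<j\}\in\pi}G'_{ij}.$$
Here $\pi$ ranges over the partial matchings of $[d]$, and $J(\pi)$ is the set of unmatched points. The monomials are orthonormal, and $2k$ points have $\mathbb E\zeta^{2k}$ perfect matchings. Since $\det=\operatorname{Pf}^2$,
$$\mathbb E\det(A+G')=\sum_{|J|\text{ even}}\det(A_J)\,\mathbb E\zeta^{d-|J|}.$$
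Principal minors of odd order vanish, so this is the expansion of $\mathbb E\det(\zeta I-A)$. ∎

**Proof of Theorem 1** If $|S|$ is odd, then $\det(\xi I-M_x)$ is an even polynomial in $\xi$. Integrating the density of Lemma 6 over $\xi>0$ therefore gives
$$\tfrac12\,g(x,\ell)\,\mathbb E\det(\zeta I-M_x).$$
By Lemma 8, this is half the density of Lemma 7. By Lemma 4, the latter densities have total mass one when summed over odd $S$. Both assertions follow. ∎

### 5.4. Transitive Matrices

We first show that a large support is unlikely to come with a small $\xi$. Note that (2) makes $M_{ij}$ nonincreasing in $i$ and nondecreasing in $j$ throughout the matrix.

**Lemma 9** *Let $M$ be transitive and $t,s_0>0$. Consider the event that (3) has a solution with support $S$ such that $|S|\ge s_0$, $\xi\le t$, and all entries of $M_S$ lie in $[-t,t]$. Its probability is at most $\exp(12t^2+1-s_0/8)$.*

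**Proof** Condition on $(x,\ell)$, where $S=\{i_1<i_2<\cdots\}$ has the stated properties. Consider the $\lfloor|S|/2\rfloor$ orthonormal vectors $v_p=(e_{i_{2p-1}}-e_{i_{2p}})/\sqrt2$. By monotonicity, the vectors $M_S^\top v_p$ are nonnegative, and their sum has entries at most $\sqrt2\,t$. Hence
$$\sum_p\|M_Sv_p\|^2\le\Big\|\sum_pM_S^\top v_p\Big\|^2\le2t^2|S|.$$
On the span of the $v_p$, the quadratic form $\|M_Sv\|^2$ thus has at most $|S|/4$ eigenvalues above $8t^2$. Restricting to $x^\perp$ loses at most one dimension. So the number $k$ of singular values $\lambda_j$ of $M_x$ with $\lambda_j^2\le8t^2$ is at least $|S|/4-3/2$.

By Lemma 6, the conditional density of $\xi$ is proportional to
$$p(\xi)=e^{-\xi^2/2}\prod_j(\xi^2+\lambda_j^2)^{1/2}.$$
For $0<\xi\le t$,
$$\frac{p(\xi+4t)}{p(\xi)}\ge e^{-12t^2}\Big(1+\frac{16}9\Big)^{k/2}\ge e^{k/2-12t^2}.$$
The conditional probability that $\xi\le t$ is therefore at most $e^{12t^2-k/2}$. ∎

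**Proof of Theorem 2** Let $Z=\sqrt{2\ln(8K/\delta)}$, so that $\sqrt r\,M_{rR}\ge2Z$. With probability at least $1-\delta/4$ we have $\|z\|_\infty\le Z$. Assume this, let $(x,\xi)$ solve (3), and let $q$ be the largest index in its support $S$. If $q\le R$, then $|S|\le R$. Suppose instead that $q>R$.

Since $(Mx)_q+z_q>0$,
$$\sum_{j\le q}M_{jq}x_j\le Z.\tag{6}$$
Put $m=\sum_{j>R}x_j$. For $i\le r$, monotonicity and (6) give $(Mx)_i\ge M_{rR}m-Z$. The two expressions in (5) now give
$$\xi\ge\sqrt r\,(M_{rR}m-2Z)\ge2Z(m-\sqrt r),\qquad \xi\le Z(\sqrt R+m).$$
Eliminating $m$, we get $\xi\le4Z\sqrt R$.

Next, multiply $M_{1q}\le M_{1j}+M_{jq}$ by $x_j$ and sum over $j\le q$. Since $\|x\|_1\ge1$, equations (5) and (6) give
$$M_{1q}\le(Mx)_1+Z\le\xi+2Z\le6Z\sqrt R.$$
Every entry of $M_S$ is at most $M_{1q}$ in absolute value.

Apply Lemma 9 with $t=6Z\sqrt R$ and $s_0=8(12t^2+1+\ln(4/\delta))$, noting that $s_0>R$. The probability of a solution with $|S|\ge s_0$ is at most $\delta/4+\delta/4$. Since $s_0=O(R\ln(8K/\delta))$, inequality (4) completes the proof. ∎

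### 5.5. Uniform and Gaussian Utilities

Both cases follow from one limit lemma. Write $\psi_k(a)=\mathbb E(a+\zeta)_+^k$.

**Lemma 10** *Let $n=n(K)\to\infty$ and $M_{ij}=(v_i-v_j)/\sqrt n$, where the $v_i$ are independent with density $(n/K)f_K$. Suppose that $f_K(v)\le e^{-v}$ and that $f_K\to f$ pointwise, with $f$ not almost everywhere zero. For $\mu>0$ define*
$$N(\mu,\beta)=\Big(\int\psi_2(\mu v+\beta)f(v)\,dv\Big)^{1/2}.$$
*If $\theta_*=(\mu_*,\beta_*)$, with $\mu_*>0$, solves*
$$\mu=\partial_\beta N,\qquad\beta=-\partial_\mu N,\tag{7}$$
*then $s/n\to\int\Phi(\mu_*v+\beta_*)f(v)\,dv$ in probability.*

**Proof** Suppose $F\ge0$ satisfies $\int\mathbb E[F(v,\zeta)+F(v,\zeta)^2]e^{-v}dv<\infty$. Dominated convergence and Chebyshev's inequality give
$$\frac1n\sum_iF(v_i,z_i)\to\int\mathbb EF(v,\zeta)f(v)\,dv\quad\text{in probability.}\tag{8}$$

Let $y_i=(\mu v_i+\beta+z_i)_+$ and $N_K(\mu,\beta)=\|y\|/\sqrt n$. The function $N_K$ is convex, and it is continuously differentiable where it is positive. By (8), it converges pointwise in probability on $\{\mu>0\}$ to $N$, which is smooth, positive and convex.

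If differentiable convex functions on an open convex set converge on a dense subset to a differentiable convex function, then the functions and their gradients converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). The statement about function values needs no differentiability. Passing to almost surely convergent subsequences, we conclude that near $\theta_*$, $N_K$ is positive whp and $\nabla N_K\to\nabla N$ uniformly in probability.

Put $H=(\mu-\partial_\beta N,\ \beta+\partial_\mu N)$, and define $H_K$ in the same way from $N_K$. Convexity gives
$$\det DH=1+\det\nabla^2N\ge1.$$
The map $\theta\mapsto\theta-DH(\theta_*)^{-1}H(\theta)$ fixes $\theta_*$ and has derivative zero there. For small $\epsilon$, it sends the closed $\epsilon$-ball about $\theta_*$ into the $\epsilon/2$-ball. With $H_K(\theta)$ in place of $H(\theta)$, it whp sends the $\epsilon$-ball into itself. Brouwer's theorem then gives a zero $(\mu,\beta)$ of $H_K$ in that ball.

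At this zero, the vector $x=y/\|y\|$ satisfies
$$(Mx)_i=v_i\,\partial_\beta N_K-\partial_\mu N_K=\mu v_i+\beta.$$
So $x$ is the unique solution of (3). Its support size lies between the two counts
$$\#\{i:\mu_*v_i+\beta_*+z_i>\pm\epsilon(1+|v_i|)\}.$$
For $\epsilon<\mu_*$, equation (8) applies to both. Let $\epsilon\to0$ and use (4). ∎

**Proof of Theorem 3(a)** Take $n=(\sigma K)^{2/3}$ and $v_i=\sqrt n(u_i-1)/\sigma$. Then $f_K$ is the indicator of $[-\sqrt n/\sigma,0]$, and $f$ is the indicator of $(-\infty,0]$. Hence
$$N^2=\frac{\psi_3(\beta)}{3\mu},\qquad\int\Phi(\mu v+\beta)f(v)\,dv=\frac{\psi_1(\beta)}\mu.$$

Integration by parts gives $\psi_1=\varphi+\beta\Phi$, $\psi_2=\beta\psi_1+\Phi$ and $\psi_3=\beta\psi_2+2\psi_1$. The equation defining $\beta_0$ is thus $\psi_1=\beta\psi_2$, and at $\beta_0$ we have $\psi_3=3\psi_1$.

Set $\beta=\beta_0$ and $\mu^3=\psi_1/(4\beta^2)$. Then $N=2\beta\mu$, and
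$$\partial_\beta N=\frac{3N\psi_2}{2\psi_3}=\mu,\qquad\partial_\mu N=-\frac N{2\mu}=-\beta.$$
So (7) holds, and $s/n\to\psi_1/\mu=(2\beta_0\psi_1)^{2/3}=c$. ∎

**Proof of Theorem 3(b)** Let $a>0$ solve $K\varphi(a)=\sigma^2a^3$, so that $a^2\sim2\ln K$. Take $n=\sigma^2a^2$ and $v_i=a(u_i-a)$. Then $f_K(v)=e^{-v-v^2/(2a^2)}$ and $f(v)=e^{-v}$.

With $E=\exp(\beta/\mu+1/(2\mu^2))$, direct integration gives
$$N^2=2\mu^2E,\qquad\int\Phi(\mu v+\beta)e^{-v}dv=E.$$
At $(\mu,\beta)=(1/\sqrt2,-1/\sqrt2)$ we have $E=N=1$ and $\partial_\mu N=\partial_\beta N=1/\sqrt2$. So (7) holds, and $s/n\to1$. ∎

### 5.6. Exponential Utilities

Here we change variables in the utilities while holding the noise fixed.

**Proof of Theorem 3(c)** Fix a set $S$ of odd size $k$. A probability vector $w$ with support $S$ is the winner exactly when, for some $\lambda$, the quantity $u_i+\sigma(Gw)_i$ equals $\lambda$ on $S$ and is at most $\lambda$ elsewhere.

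Parametrize $w$ by $k-1$ of its coordinates, so that the simplex has volume $1/(k-1)!$. Given $G$, the affine map $(w,\lambda)\mapsto u_S=\lambda\mathbf 1-\sigma G_Sw$ has Jacobian $\sigma^{k-1}\det D$, where
$$D=\begin{pmatrix}G_S&\mathbf 1\\-\mathbf 1^\top&0\end{pmatrix}.$$
The Pfaffian of $D$ is a signed sum of $k!!$ orthonormal monomials. Hence $D$ is almost surely nonsingular, and $\mathbb E\det D=k!!$.

Write $\lambda=\ln K+t$. For fixed $(G_S,w,t)$ and large $K$, the density of $u_S$ is $K^{-k}\exp(-kt+\sigma\mathbf 1^\top G_Sw)$. The constraints outside $S$ are independent, and each fails with probability $K^{-1}\mathbb E\min\{K,e^{-t+\sigma\|w\|\zeta}\}$. Summing over $S$ and applying Fatou's lemma gives
$$\liminf_K\Pr(s=k)\ge\frac{\sigma^{k-1}}{k!}\iint\mathbb E\big[e^{\sigma\mathbf 1^\top G_Sw}\det D\big]\exp\big(-kt-e^{-t+\sigma^2\|w\|^2/2}\big)\,dt\,dw.$$

The integral of the last factor over $t$ is $(k-1)!\,e^{-k\sigma^2\|w\|^2/2}$. The variable $\mathbf 1^\top G_Sw$ has variance $k\|w\|^2-1$. Exponential tilting by $\sigma$ times this variable shifts $G_S$ by $\sigma(\mathbf 1w^\top-w\mathbf 1^\top)$. Row and column operations with the border show that the shift leaves $\det D$ unchanged. The expectation therefore equals $k!!\,e^{\sigma^2(k\|w\|^2-1)/2}$.

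The terms in $\|w\|$ cancel. With $k=2j+1$ we obtain
$$\liminf_K\Pr(s=2j+1)\ge e^{-\sigma^2/2}\frac{\sigma^{k-1}k!!}{k!}=e^{-\sigma^2/2}\frac{(\sigma^2/2)^j}{j!}.$$
These lower bounds sum to one, so each of them is the limit. ∎

### 5.7. Constant Margins

Put $L=\ln K$. The reduced problem will take the form of the recursion
$$b_{i+1}=b_i+\eta(z_i-b_i)_+,\qquad i=1,\dots,K.\tag{9}$$
Its parameters will depend on $z$, so we need an estimate that is uniform in them.

**Lemma 11** *Uniformly over $\eta\in[L^{-2},1]$ and $b_1\in[-2\sqrt L,0]$, we have $L^{-1}\sum_iz_i(b_{i+1}-b_i)\to1$ in probability.*

**Proof** Fix an integer $J\ge2$, and let $n_j=\lceil K^{j/J}\rceil$ and $t_j=\sqrt{2jL/J}$. By Gaussian tail estimates, the following hold whp for all $1\le j\le J$:

- $\max_{i\le n_j}|z_i|\le t_j$;
- at least $L^3$ of $z_1,\dots,z_{n_j}$ exceed $t_{j-1}$.

The sequence $b_i$ is nondecreasing, and each such exceedance multiplies $(t_{j-1}-b_i)_+$ by at most $1-\eta$. For large $K$ it follows that $b_i\ge t_{j-1}-1$ whenever $i>n_j$. In particular, $t_{J-1}-1\le b_{K+1}\le t_J$.

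Suppose $z_i>b_i$ and $y\in[b_i,b_{i+1}]$, so that $y\le z_i$. If $i\le n_1$, then $|z_i-y_+|\le t_1$. If $n_j<i\le n_{j+1}$ with $j\ge1$, then $|z_i-y_+|\le t_{j+1}-t_{j-1}+1\le t_2+1$. Consequently
$$\Big|\sum_iz_i(b_{i+1}-b_i)-\int_{b_1}^{b_{K+1}}y_+\,dy\Big|\le4\sqrt L\,(t_2+1).$$
The integral is $b_{K+1}^2/2$. The sum is therefore $L+O(L/\sqrt J+\sqrt L)$, and $J$ was arbitrary. ∎

Next we count the steps at which the recursion moves. Let $Q(\eta,b_1)=\#\{i:z_i>b_i\}$.

**Lemma 12** *For fixed $\theta>0$ and deterministic $b_1\in[-2\sqrt L,0]$, we have $Q(\theta/L,b_1)/L^2\to1/\theta$ in probability.*

**Proof** Let $\eta=\theta/L$ and $W=\sum_iz_i(z_i-b_i)_+$. By Lemma 11, $W/L^2\to1/\theta$. Since $\mathbb E[\zeta(\zeta-b)_+]=\Pr(\zeta>b)$, the quantity $W-Q$ is a sum of martingale differences. With $Z=\|z\|_\infty$,
$$\mathbb EQ=\mathbb EW\le\eta^{-1}\mathbb E[Z(Z+2\sqrt L)]=O(L^2).$$

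Given $b_i=b$, the $i$th difference has variance at most $V(b)=\mathbb E[\zeta^2(\zeta-b)_+^2]$. If $b\ge0$, then on $\{\zeta>b\}$ we have $\zeta(\zeta-b)\le\zeta^2-b^2$, and $\Pr(\zeta^2-b^2>2t\mid\zeta>b)\le e^{-t}$. Hence $V(b)\le8\Pr(\zeta>b)$. If $-2\sqrt L\le b<0$, then $V(b)\le3+b^2\le(6+8L)\Pr(\zeta>b)$.

It follows that $\mathbb E(W-Q)^2=O(L)\,\mathbb EQ=O(L^3)$, which proves the lemma. ∎

**Proof of Theorem 3(d)** Let $(x,\xi)$ solve (3), and define
$$b_i=\gamma\Big(2\sum_{j<i}x_j-\|x\|_1\Big).$$
Then $(Mx)_i=-b_i-\gamma x_i$, so (3) gives $(\xi+\gamma)x_i=(z_i-b_i)_+$. Thus (9) holds with $\eta=2\gamma/(\xi+\gamma)$, and the support has size $Q(\eta,b_1)$.

We check that whp any solution has parameters in the range of Lemma 11. By (5), $\xi\ge(Mx)_i+z_i$ for all $i$. Taking first the index that maximizes $z_i$ and then $i=1$ gives
$$\xi\ge\max_iz_i-\gamma\|x\|_1,\qquad\xi\ge\gamma\|x\|_1-\gamma+z_1.$$
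Adding these shows that whp $\xi\ge\gamma$, that is, $\eta\le1$. Also $Z=\|z\|_\infty\le2\sqrt L$ whp. Then (9) gives $-b_1=\gamma\|x\|_1=b_{K+1}\le Z$. Hence $\xi\le Z\|x\|_1\le4L/\gamma$, and $\eta\ge L^{-2}$ for large $K$.

Lemma 11 and (5) now yield
$$\xi=\frac1{2\gamma}\sum_iz_i(b_{i+1}-b_i)=(1+o(1))\frac L{2\gamma},$$
so $\eta=(1+o(1))\eta_0$ with $\eta_0=4\gamma^2/L$.

For $\eta\le1$, the update in (9) is nondecreasing in both $b_i$ and $\eta$. Therefore $Q$ is nonincreasing in both of its arguments. For fixed small $\epsilon>0$, the support size of any solution lies whp between $Q((1+\epsilon)\eta_0,0)$ and $Q((1-\epsilon)\eta_0,-2\sqrt L)$. Lemma 12 and (4) give $s/L^2\to1/(4\gamma^2)$. Replacing $\gamma$ by $\gamma/\sigma$ restores the scale. ∎

## 6. Conclusion

We have determined the exact law of the von Neumann winner of any preference matrix under Gaussian noise. Adding a ranking to pure noise can reduce the support from about $K/2$ to a fractional power of $K$, a power of $\ln K$, or a bounded size. This gives a theoretical basis for the sparsity on which instance-dependent regret bounds rely.

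Two questions remain open. Our proofs use Gaussian noise essentially, and we do not know which constants in Theorem 3 persist for other distributions. We have also not estimated the additive constant in the regret of SPAR2. It depends in part on the smallest weight and the smallest slack, whose joint law is given by Theorem 1.
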